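# Finding Local Minima of Nonconvex Learning Problems in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a small random linear perturbation makes local minimization of smooth nonconvex functions tractable. Our first-order method returns, with probability $1-\delta$, a point within $\varepsilon$ of a true local minimizer of the perturbed function. The number of gradient evaluations is polynomial in the dimension, the regularity constants, the inverse noise level, $1/\delta$ and $\log(1/\varepsilon)$. No strict saddle property or other landscape condition is assumed. The minimizer found has quadratic growth, and the growth constant is optimal up to an absolute factor even among convex problems. The method approaches the given perturbation along a random path. Degenerate points release much energy along such a path, and a martingale argument shows that little energy is available. The result allows $L_q$ penalties with $0\le q<1$ and applies to smooth neural networks. The same argument finds exact stable states of Hopfield networks on arbitrary graphs in smoothed polynomial time.

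**Keywords:** Smoothed analysis; Nonconvex optimization; Local minimum; Iterative thresholding; Local search

## 1. Introduction

Many learning models are fitted by local search on a nonconvex objective. The natural goal of such a search is a local minimum, but in the worst case even this goal is intractable. Murty and Kabadi [1] proved that local minimality is hard to test. Ahmadi and Zhang [2] proved that it is NP-hard to decide whether a quartic polynomial has a local minimizer. Fearnley et al. [3] and Hollender and Zampetakis [4] showed that finding a stationary point to high precision is CLS-complete on bounded domains and PLS-complete on unbounded ones.

Polynomial guarantees therefore concern weaker notions. Nesterov and Polyak [5], Ge et al. [6] and Jin et al. [7] find approximate second-order stationary points. Anandkumar and Ge [8] reach the third order and show that the fourth is NP-hard. To conclude that such a point is near a local minimizer, one needs an extra hypothesis, usually a strict saddle property with inverse-polynomial parameters. We aim at the following notion without such a hypothesis.

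**Definition.** A point $w^*$ is an *$(m,r)$-strong local minimizer* of $\Phi$ if
$$\Phi(w^*+h)\ge \Phi(w^*)+m\|h\|^2\qquad\text{whenever }\|h\|\le r .$$

Smoothed analysis, introduced by Spielman and Teng [9], asks whether hardness survives a small random perturbation of the input. We perturb only the linear term and study
$$\min_{w\in\mathbb R^d}\ F_b(w)=F(w)+\langle b,w\rangle,\qquad F=f+P,\qquad b\sim N(0,\sigma^2I). \tag{1}$$
Here $f$ is smooth and possibly nonconvex, and $P(w)=\lambda\sum_i|w_i|^q$ with $\lambda\ge0$, $0\le q<1$ and $|0|^0=0$. The case $\lambda=0$ is general smooth optimization. The question is whether a local minimizer of (1) can be found in polynomial time.

Qualitative results are known. By Sard's theorem, almost every linear perturbation of a smooth function has only nondegenerate critical points. Lee et al. [10] showed that randomly initialized gradient descent avoids strict saddles. Davis, Drusvyatskiy and Jiang [11] proved convergence to local minimizers for generic nonsmooth semialgebraic problems. These results give no iteration bound. Polynomial smoothed bounds exist for special structures, such as low-rank semidefinite programs (Bhojanapalli et al. [12]) and zero-sum matrix games (Anagnostides and Sandholm [13]). To our knowledge, none was known for general nonconvex functions. The obstacle is that $F_b$ can have exponentially many nearly stationary points, and some of them can be degenerate for almost every small $b$ (Section 4.1).

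We answer the question affirmatively by controlling only the point that our algorithm reaches. The perturbation follows a slow Gaussian chain that ends at the given $b$, and the iterate follows it downhill. Each new increment is independent of the current iterate, so it adds no energy in expectation. At a degenerate point, however, a new increment lets descent release much energy with constant probability. Hence the iterate is nondegenerate at most times, and in particular at a random stopping time.

Several earlier ideas are related. Beier and Vöcking [14] showed that random costs isolate the *global* optimum of a discrete problem. Devroye, Lugosi and Neu [15] showed that the global leader rarely changes under a random-walk perturbation. Brownian linear tilts drive Eldan's stochastic localization [16], and El Alaoui, Montanari and Sellke [17] follow minimizers of a free energy along them in order to sample.

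## 2. Smoothed Local Minimization Framework

We first describe the descent step and the assumptions, and then add the moving perturbation. We work in exact real arithmetic with Gaussian samples, and count evaluations of the map $G_b$ below. Norms are Euclidean or operator norms.

### 2.1. Iterative thresholding algorithm

**Assumption 1.** $f$ is twice differentiable, $\|\nabla^2f\|\le L$, and $\nabla^2 f$ is $\rho$-Lipschitz, with $\rho>0$.

**Assumption 2.** $f(w)\ge\frac\alpha2\|w\|^2$ for some $\alpha>0$ and all $w$.

**Remark 1.** Assumption 2 keeps (1) bounded below. It holds for any nonnegative loss with weight decay, however small $\alpha/L$ is. The two assumptions imply $\alpha\le L$. Section 3.1 replaces the global derivative bounds by bounds on a ball.

Let $\eta=1/(2L)$ and $p(t)=\lambda|t|^q$. Let $\psi(z)$ minimize $\frac12(t-z)^2+\eta p(t)$ over $t$, with ties resolved in favor of $0$. Applying $\psi$ coordinatewise, define
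$$G_b(w)=\psi\big(w-\eta(\nabla f(w)+b)\big).$$
This is gradient descent for $\lambda=0$, hard thresholding for $q=0$, and half thresholding [18] for $q=1/2$. The point $G_b(w)$ minimizes $\langle\nabla f(w)+b,x-w\rangle+L\|x-w\|^2+P(x)$ over $x$. Comparing with $x=w$ gives
$$F_b(G_b(w))\le F_b(w)-\tfrac L2\|G_b(w)-w\|^2. \tag{2}$$

We recall the standard properties of $\psi$. For $\lambda>0$ put
$$\beta=\big(\lambda(1-q)/L\big)^{1/(2-q)},\qquad \tau=\eta\lambda(2-q)\beta^{q-1},\qquad \bar\rho=\rho+L/\beta .$$
A value $t>0$ beats $0$ exactly when $z>t/2+\eta\lambda t^{q-1}$. The right side is smallest at $t=\beta$, where it equals $\tau\ge\beta/2$. So $\psi(z)=0$ for $|z|\le\tau$, and otherwise $\psi(z)$ is nonzero with the sign of $z$.

A nonzero value $t=\psi(z)$ satisfies $t+\eta p'(t)=z$. Substituting this in the comparison with $0$ gives $|t|\ge\beta$. Direct differentiation gives
$$-L\le p''\le0\ \text{ and }\ |p'''|\le L/\beta\ \text{ on }|t|\ge\beta,\qquad |p'''|\le 2L/\beta\ \text{ on }|t|\ge0.8\beta. \tag{3}$$
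Thus $t+\eta p'(t)$ is strictly increasing on $|t|\ge\beta$, and $\psi$ is continuous away from $\pm\tau$. Also $|\psi(z)|\le|z|$.

The *pattern* of a vector is its list of signs in $\{-,0,+\}$. Two vectors in the range of $\psi$ with different patterns are at distance at least $\beta$.

For $\lambda=0$ we set $\beta=\infty$ and $\bar\rho=\rho$. We then take every support to be $\{1,\dots,d\}$ and ignore all conditions on patterns and thresholds.

### 2.2. Descent with a moving perturbation

Fix a starting point $w_0$, a failure probability $\delta\in(0,1)$, an accuracy $\varepsilon>0$ and a tolerance $\omega\in(0,1]$. The main case is $\omega=1$. Choose any
$$R\ge R_0+R_1,\qquad\text{where } R_0=\sqrt{2F(w_0)/\alpha},\quad R_1=\sigma\sqrt d/\alpha,$$
and set
$$\kappa=\frac{R\sqrt d}{\omega\sigma},\qquad \mu=\frac{\delta}{2^{14}\kappa},\qquad \chi=\frac L\mu,\qquad r=\frac{\mu}{4\bar\rho}.$$
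The loop lengths and noise parameters are
$$M=1+\lceil8\chi\ln\chi\rceil,\qquad N=\Big\lceil\chi+\frac{128\,\alpha R^2L\bar\rho^2}{\kappa\mu^5}\Big\rceil,\qquad J=\lceil4\chi\ln(1+r/\varepsilon)\rceil,$$
$$\theta=\frac{\alpha R^2}{\kappa\sigma^2(N+2)},\qquad s=\sigma\sqrt{\theta(2-\theta)} .$$

**Algorithm 1** (Descent with a moving perturbation)

1. Draw $K$ uniformly from $\{1,\dots,N\}$ and set $b_K=b$.
2. For $k=K,\dots,1$, draw $b_{k-1}\sim N((1-\theta)b_k,\,s^2I)$.
3. For $k=0,\dots,K-1$, obtain $w_{k+1}$ by applying $G_{b_k}$ to $w_k$ a total of $M$ times. Call this *stage $k$*.
4. Apply $G_b$ to $w_K$ a total of $J$ times and output the result $\hat w$.

We record the consequences of these choices. Since $L\kappa\ge\alpha\kappa\ge d$, we have $N\ge\chi\ge2^{14}$ and $M\le\chi^{3/2}$. Moreover,
$$\theta d=\frac{\alpha\omega^2\kappa}{N+2}\le\kappa\mu<1,\qquad \sigma^2\theta\le s^2\le 2\sigma^2\theta\le\frac{\mu^4}{64\bar\rho^2\chi}. \tag{4}$$
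Define
$$D_*=\frac{s^2}{128L\mu},\qquad \Lambda=\eta s\chi^{3/2},\qquad\gamma=1-\frac1{4\chi}.$$
Substitution in (4) and in the definition of $M$ gives
$$\sqrt{MD_*}\le\Lambda\le\frac r4,\quad r\le\frac{\beta}{4\chi},\quad \bar\rho MD_*\le\frac s{12},\quad \sqrt{2D_*}=(1-\gamma)\Lambda,\quad \gamma^{M-1}\le\chi^{-2}. \tag{5}$$

Given $K$, the sequence $(b_0,\dots,b_K)$ is centered Gaussian with covariances $\sigma^2(1-\theta)^{|j-k|}I$. This is also the law of the forward chain
$$b_0\sim N(0,\sigma^2I),\qquad b_{k+1}=(1-\theta)b_k+s\xi_{k+1}, \tag{6}$$
where the $\xi_k$ are independent standard Gaussian vectors. In the analysis we therefore run (6) and the stages forever, take $K$ independent of this process, and put $b=b_K$.

Let $D_k$ be the sum of the squared lengths of the $M$ steps of stage $k$. The first lemma shows that a typical stage moves little.

**Lemma 1.** For $k\le N+2$ we have $\mathbb E\|w_k\|^2\le16R^2$ and $\mathbb EF_{b_k}(w_k)\le F(w_0)+4\omega\alpha R^2$. Moreover,
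$$\sum_{k=0}^{N+1}\mathbb ED_k\le \frac{10N\kappa s^2}{L}. \tag{7}$$

**Proof.** All moments are finite, because $G_b(w)$ grows at most linearly in $(w,b)$. Put
$$E_k=\mathbb EF_{b_k}(w_k),\qquad a_k=(\mathbb E\|w_k\|^2)^{1/2},\qquad a=\max_{k\le N+2}a_k.$$
By (2) and (6),
$$F_{b_{k+1}}(w_{k+1})\le F_{b_k}(w_k)-\tfrac L2D_k+\langle s\xi_{k+1}-\theta b_k,\,w_{k+1}\rangle .$$
The vector $w_{k+1}$ depends only on $b_0,\dots,b_k$, so the term containing $\xi_{k+1}$ has mean zero. The term containing $\theta b_k$ has mean at most $\theta\sigma\sqrt d\,a$. Since $E_0=F(w_0)$ and $(N+2)\theta\sigma\sqrt d=\omega\alpha R$, summation gives
$$E_k+\frac L2\sum_{j<k}\mathbb ED_j\le F(w_0)+\omega\alpha Ra\qquad(k\le N+2). \tag{8}$$

Assumption 2 gives $E_k\ge\frac\alpha2(a_k^2-2R_1a_k)\ge-\frac\alpha2R_1^2$. At the index where $a_k=a$, (8) yields $a^2\le R_0^2+2(R_1+R)a$. Hence $a\le R_0+2R_1+2R\le4R$, which proves the first two claims.

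Taking $k=N+2$ in (8), the sum in (7) is at most $9\alpha R^2/L$. Finally, $\alpha R^2\le(N+2)\kappa s^2$ by (4), and $9(N+2)\le10N$. ∎

The second lemma is deterministic and describes a stage that moves little. Fix $b$ and a point $u_0$ in the range of $\psi$, with support $S$. Put
$$z_j=u_j-\eta(\nabla f(u_j)+b),\qquad u_{j+1}=\psi(z_j),\qquad\Delta_j=u_{j+1}-u_j .$$
In the coordinates of $S$, let $g$ be the gradient of $F_b$ at $u_0$, and let $H$ and $C$ be the Hessians of $f$ and $P$ there. Put $Q=H+C$ and $A=I+\eta C$. By (3), $\frac12I\preceq A\preceq I$. Note that $Q$ and $A$ depend on $u_0$ but not on $b$.

**Lemma 2.** Suppose that $\sum_{j<M}\|\Delta_j\|^2<D_*$.

(a) If $Qv=\nu Av$ with $\|v\|=1$ and $\nu\le2\mu$, then $|\langle v,g\rangle|<2s/3$.

(b) Suppose also that $Q\succeq\mu I$ and that every coordinate of $z_M$ is at distance more than $\eta s/2$ from $\pm\tau$. Then $\|u_j-w^*\|\le\Lambda\gamma^j$ for all $j$, where $w^*$ is a fixed point of $G_b$ and a $(\mu/4,r)$-strong local minimizer of $F_b$.

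**Proof.** The path length $V=\sum_{j<M}\|\Delta_j\|$ is at most $\sqrt{MD_*}<\beta$. So $u_0,\dots,u_M$ share one pattern. As long as the pattern is unchanged we have, in the coordinates of $S$,
$$\Delta_j=-\eta\big(\nabla f(u_j)+\nabla P(u_{j+1})+b\big). \tag{9}$$
Let $H_j$ and $C_j$ be the averages of the two Hessians over the segment $[u_j,u_{j+1}]$. Then (9) and its successive differences give
$$(I+\eta C_0)\Delta_0=-\eta g,\qquad (I+\eta C_{j+1})\Delta_{j+1}=(I-\eta H_j)\Delta_j. \tag{10}$$

*Part (a).* For $j<M$ we have $\|H_j-H\|\le\rho V$ and $\|C_j-C\|\le LV/\beta$. Put $y_j=\langle v,A\Delta_j\rangle$. Since $I-\eta H=A-\eta Q$, (10) becomes
$$y_0=-\eta\langle v,g\rangle+e_0,\qquad y_{j+1}=(1-\eta\nu)y_j+e_{j+1},$$
where, by (5),
$$\sum_{j<M}|e_j|\le\eta\bar\rho V^2\le\eta s/12 .$$
Also $1-\eta\nu\ge1-1/\chi$. Suppose that $|\langle v,g\rangle|\ge2s/3$. Then for every integer $0\le j\le\chi/2$,
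$$\|\Delta_j\|\ge|y_j|\ge\Big(1-\frac1\chi\Big)^j\frac{2\eta s}3-\frac{\eta s}{12}\ge\frac{\eta s}4 .$$
The squares of these steps sum to at least $\frac\chi2\cdot\frac{s^2}{64L^2}=D_*$, a contradiction.

*Part (b), convergence.* Write $\|x\|_A^2=\langle x,Ax\rangle$. We show by induction on $j$ that $u_0,\dots,u_{j+1}$ share one pattern and that $\|\Delta_j\|_A\le\gamma^j\|\Delta_0\|_A$. By (5), the latter implies
$$\|\Delta_j\|\le(1-\gamma)\gamma^j\Lambda. \tag{11}$$
The case $j=0$ is clear. Assume the claim up to $j$.

If $j+2\le M$, the pattern of $u_{j+2}$ is already known. Otherwise, for $M-1\le i\le j+1$,
$$\|z_i-z_M\|\le\tfrac32\|u_i-u_M\|\le\tfrac32\Lambda\gamma^{M-1}\le\tfrac32\eta s\chi^{-1/2}<\eta s/2. \tag{12}$$
So corresponding coordinates of $z_{j+1}$ and $z_{M-1}$ lie in the same component of $\mathbb R\setminus\{\pm\tau\}$. Hence $u_{j+2}$ has the pattern of $u_M$.

Now (10) applies and gives $\|\Delta_{j+1}\|\le3\|\Delta_j\|$. Thus $u_j,u_{j+1},u_{j+2}$ lie within $4\Lambda\le r$ of $u_0$. Since $Q\succeq\mu A$, we have $0\preceq I-\eta H\preceq(1-\eta\mu)A$. Take the inner product of (10) with $\Delta_{j+1}$ and use $\|x\|^2\le2\|x\|_A^2$. This gives
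$$(1-2\eta rL/\beta)\,\|\Delta_{j+1}\|_A\le(1-\eta\mu+2\eta\rho r)\,\|\Delta_j\|_A .$$
For $x,y\ge0$ with $x+y<1$ we have $x/(1-y)\le x+y$. The contraction factor is therefore at most $1-\eta\mu+2\eta\bar\rho r=\gamma$, and the induction is complete.

By (11), the iterates converge to a point $w^*$ at the stated rate. It has the same pattern, and its nonzero entries have magnitude at least $\beta$. By (12), $\psi$ is continuous at $\lim z_j$, so $w^*$ is a fixed point.

*Part (b), growth.* By (9), the gradient of $F_b$ on $S$ vanishes at $w^*$. The Hessian on $S$ is at least $(\mu-\bar\rho\Lambda)I\succeq\frac{15}{16}\mu I$ there. Let $\|h\|\le r$, and write $h=h'+h''$ with $h'$ supported on $S$ and $h''$ off $S$. Taylor's theorem and (3) give
$$F_b(w^*+h')-F_b(w^*)\ge\Big(\frac{15}{32}\mu-\frac{\bar\rho r}3\Big)\|h'\|^2\ge\frac\mu4\|h'\|^2 .$$

For $i\notin S$, the fixed point property gives $|\partial_if(w^*)+b_i|\le\tau/\eta=(2-q)\lambda\beta^{q-1}$. For $|t|\le r\le\beta/e^2$ we have
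$$p(t)\ge e^{2(1-q)}\lambda\beta^{q-1}|t|\ge(3-2q)\lambda\beta^{q-1}|t|.$$
The two coefficients differ by $(1-q)\lambda\beta^{q-1}=L\beta$. Therefore
$$F_b(w^*+h)-F_b(w^*+h')\ge L\beta\|h''\|_1-Lr\|h''\|\ge L\|h''\|^2 .$$
Adding the two growth bounds proves (b). ∎

We can now prove the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $b\sim N(0,\sigma^2I)$. With probability at least $1-\delta$ over $b$ and the algorithm, the output $\hat w$ of Algorithm 1 is within $\varepsilon$ of a $(\mu/4,r)$-strong local minimizer $w^*$ of $F_b$, and $G_b(w^*)=w^*$. The number of gradient evaluations is at most
$$NM+J=O\!\left(\Big(\frac{L^2\kappa^2}{\delta^2}+\frac{\alpha R^2L^2\bar\rho^2\kappa^5}{\delta^6}\Big)\log\chi+\frac{L\kappa}{\delta}\log\Big(1+\frac r\varepsilon\Big)\right).$$
In addition, $\mathbb EF_b(\hat w)\le \mathbb EF_b(w_0)+4\omega\alpha R^2$.

**Proof.** We apply Lemma 2 with $u_0=w_K$ and $b=b_K$, so that $u_M=w_{K+1}$. By (7) and Markov's inequality,
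$$\Pr(D_K\ge D_*)\le\delta_0,\qquad\Pr(D_{K+1}\ge D_*)\le\delta_0,\qquad\text{where }\delta_0=1280\kappa\mu .$$

Let $\mathcal E_1$ be the event that $Q$ has an eigenvalue below $\mu$. On $\mathcal E_1$, the minimum $\nu$ of $\langle x,Qx\rangle/\langle x,Ax\rangle$ is at most $2\mu$, and a unit minimizer $v$ satisfies $Qv=\nu Av$. Condition on $K$ and $b_0,\dots,b_{K-1}$. This fixes $w_K$, hence $\mathcal E_1$ and a choice of $v$. By (6), $\langle v,g\rangle$ is then Gaussian with variance $s^2$. Whatever its mean, its magnitude is at least $2s/3$ with probability more than $1/2$. In that case Lemma 2(a) forces $D_K\ge D_*$. Thus $\Pr(\mathcal E_1)\le2\delta_0$.

Let $\mathcal E_2$ be the event $\theta\|b_K\|>s/2$. By (4),
$$\Pr(\mathcal E_2)\le4\theta^2\sigma^2d/s^2\le4\kappa\mu .$$

For $\lambda>0$, let $\mathcal E_3$ be the event that $\mathcal E_2$ fails and some coordinate $i$ of $z_M$ is within $\eta s/2$ of $\pm\tau$. Condition on $K$ and $b_0,\dots,b_K$, which fixes $\mathcal E_3$ and a choice of $i$. The first step of stage $K+1$ applies $\psi$ to
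$$z_M+\eta\theta b_K-\eta s\xi_{K+1}.$$
On $\mathcal E_3$, coordinate $i$ of this vector has standard deviation $\eta s$ and mean within $\eta s$ of $\pm\tau$. By (5), $3\eta s<2\tau$. So this coordinate lands inside $(-\tau,\tau)$ with probability at least $\Pr(1<N(0,1)<2)>1/8$, and outside $[-\tau,\tau]$ with at least the same probability. One of the two outcomes changes the pattern and gives $D_{K+1}\ge\beta^2\ge D_*$. Thus $\Pr(\mathcal E_3)\le8\delta_0$.

The hypotheses of Lemma 2(b) therefore fail with probability at most
$$11\delta_0+4\kappa\mu=14084\,\kappa\mu<\delta .$$
When they hold, $\|\hat w-w^*\|\le\Lambda\gamma^J\le\varepsilon$. The last claim follows from (2), Lemma 1 and $\mathbb EF_b(w_0)=F(w_0)$. ∎

With $\omega=1$, the growth constant is of order $\delta\sigma/(R\sqrt d)$. It does not depend on $L$, on $\rho$, or on the number of critical points. The accuracy $\varepsilon$ enters only through the last $J$ steps, which converge linearly. A smaller $\omega$ turns a given candidate $w_0$ into a strong local minimizer at an arbitrarily small expected cost in objective value.

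Algorithm 1 uses the vector $b$. In the usual smoothed model only the perturbed instance is visible. The next result covers that model, and non-Gaussian noise as well. Call a random vector $b$ *$\phi$-diffuse* if
$$d_{TV}(b,b+h)\le\phi\|h\|\qquad\text{for all }h.$$
One can take $\phi=1/\sigma$ for $N(\bar b,\sigma^2I)$, and $\phi=\sqrt d/a$ for the uniform law on a cube of side $a$.

**Corollary 4.** Let Assumptions 1 and 2 hold, and let $b$ be $\phi$-diffuse with $\Pr(\|b\|>B)\le\delta$. Suppose that only $\nabla f+b$ can be evaluated. Then the local minimizer guarantee and evaluation bound of Theorem 3 can be achieved with probability at least $1-3\delta$. The parameters are computed with $\alpha/2$ in place of $\alpha$, and with
$$w_0=0,\qquad\sigma=\frac{\delta}{\phi\sqrt d},\qquad R\ge2\sqrt{\frac{F(0)}\alpha+\frac{B^2}{\alpha^2}}+\frac{2\sigma\sqrt d}\alpha .$$

**Proof.** Draw $b'\sim N(0,\sigma^2I)$, put $c=b-b'$, and let $f_c=f+\langle c,\cdot\rangle+B^2/\alpha$. Run Algorithm 1 on $f_c$ with the known perturbation $b'$. The gradient of $f_c$ is available, and the resulting objective is $F_b$ up to a constant.

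The pair $(c,b')$ is within total variation $\phi\,\mathbb E\|b'\|\le\delta$ of an independent pair in which $c$ has the law of $b$. For that pair, $\|c\|\le B$ with probability at least $1-\delta$, and then $f_c(w)\ge\frac\alpha4\|w\|^2$. Apply Theorem 3 conditionally on $c$. ∎

## 3. Applications

We apply the framework to neural network training, with or without a sparse penalty, and then to discrete local search.

### 3.1. Smooth networks with weight decay and $L_q$ regularizer

Consider
$$F(w)=\ell(w)+\frac\alpha2\|w\|^2+\lambda\sum_i|w_i|^q,$$
where $\ell\ge0$ is three times continuously differentiable. Put $R=R_0+R_1+1$ and $R'=6R/\sqrt\delta$. Let $\Gamma$ bound $\ell$ and its first three derivatives on the ball of radius $2R'$.

For example, $\ell$ may be the logistic or squared training loss, on bounded data, of a network of fixed depth with tanh or softplus activations. Then $\Gamma$ is polynomial in the network size and $R'$.

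**Theorem 5.** Let $b\sim N(0,\sigma^2I)$. With probability at least $1-2\delta$, one can find a point within $\varepsilon$ of a $(\mu/4,r)$-strong local minimizer of $F_b$ that is a fixed point of $G_b$. The parameters and the evaluation bound are those of Theorem 3 with $L=\rho=c_0\Gamma+\alpha$, where $c_0$ is an absolute constant.

**Proof.** Let $\zeta$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on the ball of radius $R'$ and to $0$ outside radius $2R'$. Since $R'\ge1$, its first three derivatives can be bounded by absolute constants. Then $f=\zeta\ell+\frac\alpha2\|\cdot\|^2$ satisfies Assumptions 1 and 2 with the stated constants, and Theorem 3 applies to it.

By Lemma 1, $\|w_K\|\le4R/\sqrt\delta$ with probability at least $1-\delta$. By Lemma 2(b), $\|w^*-w_K\|\le r\le1$. So the ball of radius $r$ about $w^*$ lies where $\zeta=1$, and the modified objective equals $F_b$ there. ∎

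**Remark 2.** For $\lambda>0$ the origin is always a local minimizer, so the fixed point property matters. It bounds the gradient of the smooth part in every excluded coordinate by $\tau/\eta$. For $L_{1/2}$-regularized least squares, Zeng et al. [19] proved convergence of half thresholding to a local minimizer under conditions on $\lambda$ or on the design, with an eventually linear rate. Theorem 5 needs no condition on the design and bounds the whole run, including identification of the support.

### 3.2. Hopfield networks and discrete local search

Let $X$ be a finite set of states, each with a list of neighbors. The cost of $x\in X$ is $\langle c,a(x)\rangle$, where $a(x)\in\mathbb Z^d$ and $\|a(x)\|\le W$. A state is a *local optimum* if no neighbor has smaller cost. Let the weight vector $c$ be $\phi$-diffuse, and let $B\ge\max\{\mathbb E\|c\|,1/\phi\}$. In this subsection put
$$N=\lceil441\,dW^2B^2\phi^2/\delta^4\rceil,\qquad s=\frac{\delta}{\phi\sqrt{Nd}} .$$

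**Algorithm 2** (Local search with moving weights)

1. Draw $K$ uniformly from $\{0,\dots,N-1\}$ and set $c_K=c$.
2. For $k=K,\dots,1$, set $c_{k-1}=c_k-s\xi_k$, with independent standard Gaussian vectors $\xi_k$.
3. Start from a fixed state. For $k=0,\dots,K$, keep moving to a neighbor as long as some neighbor lowers the $c_k$-cost by at least $s$.
4. Output the final state.

Restricting to large improvements is a standard way to obtain *approximate* local optima [20]. The moving weights make the final state exact.

**Theorem 6.** With probability at least $1-3\delta$, Algorithm 2 makes at most $N$ moves and returns an exact local optimum for $c$.

**Proof.** Condition on $K$ and the $\xi_k$. Then $c_0$ is a translate of $c$ by $-s\sum_{k\le K}\xi_k$. At a total variation cost of $\phi s\sqrt{Nd}=\delta$, we may therefore assume that $c_0$ has the law of $c$ and is independent of $K$ and the $\xi_k$. Extend the walk $c_{k+1}=c_k+s\xi_{k+1}$ and the stages up to $k=N$.

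Let $x_k$ be the state at the start of stage $k$, and let $n_k$ be the number of moves in that stage. Then
$$\langle c_k,a(x_{k+1})\rangle\le\langle c_k,a(x_k)\rangle-sn_k .$$
The state $x_{k+1}$ is independent of $\xi_{k+1}$. Taking expectations and summing therefore gives
$$\sum_{k=0}^N\mathbb En_k\le\frac{W(\mathbb E\|c_0\|+\mathbb E\|c_N\|)}s\le\frac{3WB}s\le\frac{\delta N}7 .$$
So more than $N$ moves occur with probability at most $\delta/7$, and $\mathbb En_{K+1}\le\delta/7$.

Suppose that $x_{K+1}$ has a neighbor $y$ of smaller $c_K$-cost. Then $\|a(y)-a(x_{K+1})\|\ge1$. With conditional probability at least $\Pr(N(0,1)\ge1)>1/7$, the neighbor $y$ lowers the $c_{K+1}$-cost by at least $s$, and then $n_{K+1}\ge1$. Hence the output fails to be a local optimum with probability at most $7\,\mathbb En_{K+1}\le\delta$. Adding the three error terms proves the theorem. ∎

For a Hopfield network with $m$ edges, take $a(x)=(-x_ix_j)_{ij\in E}$ with $x_i=\pm1$, and let neighbors differ in one unit. This is the local max-cut problem. Suppose that weights in $[-1,1]$ receive independent $N(0,\sigma^2)$ noise with $\sigma\le1$. Theorem 6 then finds a stable state with $O(m^3/(\sigma^2\delta^4))$ neighborhood scans, on every graph.

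For the unmodified FLIP algorithm, the smoothed bounds known to us are polynomial on complete graphs [21] and quasi-polynomial on general graphs [22, 23]. Those results allow any improving moves and any bounded densities. Theorem 6 concerns a different algorithm and does not settle the running time of FLIP.

Rosenthal's potential is linear in the resource costs, with coefficients in $\{0,1\}$. So Theorem 6 also finds exact pure Nash equilibria of congestion games with listed strategies and Gaussian-perturbed cost tables. Giannakopoulos [24] obtained approximate equilibria in smoothed polynomial time.

## 4. Examples

We give two examples, both with $\lambda=0$. The first shows why Theorem 3 does not follow from second-order guarantees. The second shows that its growth constant is optimal.

### 4.1. The perturbed landscape can remain degenerate

Let $h$ be a smooth function equal to $\operatorname{sign}(t)$ for $|t|\ge1/2$. On $[-2,2]^d$ let
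$$f(w)=\sum_{j<d}(w_j^2-1)^2+w_d\sum_{j<d}2^{-j}h(w_j),$$
and suppose that $\|b\|_\infty\le1$. Each function $(t^2-1)^2+b_jt$ has a nondegenerate local minimizer in $(0.7,1.2)$ and another in $(-1.2,-0.7)$. Choose one of them for each $w_j$, with signs such that
$$\Big|b_d+\sum_{j<d}2^{-j}\operatorname{sign}(w_j)\Big|\le2^{1-d},$$
and set $w_d=0$.

At this point the gradient of $F_b$ has norm at most $2^{1-d}$ and the Hessian is positive semidefinite. Within distance $0.2$, however, $\partial_dF_b$ is constant, and almost surely nonzero. So an exponentially accurate second-order stationary point of $F_b$ can be at constant distance from every critical point.

### 4.2. The growth constant is optimal

Let $\delta\le1/10$, $a\ge\sigma/\alpha$ and $m=5\delta\sigma/(ad)$. Define $h$ by
$$h(0)=4\alpha a^2,\qquad h'(0)=0,\qquad h''(t)=m+2\alpha\min\{1,(|t|/a-1)_+\}.$$
Then $h(t)\ge4\alpha a^2+\alpha(|t|-2a)_+^2\ge\frac\alpha2t^2$. So the convex function $f(w)=\sum_ih(w_i)$ satisfies Assumptions 1 and 2. With $w_0=0$, $\omega=1$ and $R=R_0+R_1\le4a\sqrt d$, we have $m\le20\delta/\kappa$.

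The events $|b_i|<ma$ are independent, and each has probability at least $3.5\delta/d$. So one of them occurs with probability at least $1-e^{-3.5\delta}\ge2\delta$. On that event, the unique local minimizer of $F_b$ has curvature $m$ in coordinate $i$, and its growth constant is at most $10\delta/\kappa$. Thus the order $\delta/\kappa$ in Theorem 3 cannot be improved, even for convex functions and unlimited computation.

## 5. Conclusions

After a small random linear perturbation, a true local minimizer of a smooth nonconvex function can be computed in polynomial time, with logarithmic dependence on the accuracy. Its growth constant matches the best possible guarantee for convex problems. The argument extends to $L_q$ penalties with $q<1$ and to discrete local search with linear costs.

Two questions remain open. Our proof uses the jump of the thresholding map, so it does not cover a nonconvex loss with an $L_1$ penalty or box constraints, nor ReLU networks. It also relies on moving the perturbation, and gives no bound for gradient descent run only on the fixed function $F_b$.
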